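\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Tight Efficiency Bounds for\\ False-name-proofness with Bid Withdrawal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A combinatorial auction is {\em false-name-proof with withdrawal (FNPW)} if no
agent gains by bidding under several names and then abandoning some of them.
Guo and Conitzer bounded the worst-case efficiency ratio of FNPW auctions of
$m$ items by $1/m$, assuming determinism, symmetry, consumer sovereignty and
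independence of irrelevant good. We drop these four assumptions and keep only
individual rationality and nonnegative payments. For deterministic mechanisms,
the optimal ratio is still exactly $1/m$. For randomized mechanisms, it is
$\Theta((\log m)/m)$. The randomized upper bound holds even with single-minded
agents and incentives only in expectation. The matching mechanism handles all
monotone valuations and is a lottery over deterministic FNPW mechanisms.
\end{abstract}

\section{Introduction}

An online seller can rarely tell whether two accounts belong to one person, and
can rarely collect from an account that has been abandoned. The first
difficulty led Yokoo, Sakurai and Matsubara~\cite{YSM04} to define {\em
false-name-proof (FNP)} mechanisms, in which one truthful bid is always at least
as good as several bids under different names. The second led Guo and
Conitzer~\cite{GC12} to the stronger notion of {\em false-name-proofness with
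withdrawal (FNPW)}. Here the manipulator may also walk away from any of her
bids after seeing the outcome.

How much efficiency does this protection cost? Selling all $m$ items as one lot
in a second-price auction (the {\em Set} mechanism) is FNPW, and it secures a
$1/m$ fraction of the optimal efficiency. Guo and Conitzer proved that this
cannot be improved within a certain class of deterministic mechanisms. Their
proof uses a condition called {\em independence of irrelevant good (IIG)} to
make a bid on all the items defeat a slightly lower bid on a single item. It
therefore says nothing about mechanisms that favor small bundles, which are the
natural candidates for doing better. The following example suggests why a
deterministic bias toward small bundles does not help.

\begin{example}\label{ex:intro}
There are two items, $A$ and $B$. Consider a deterministic FNPW mechanism with
the following behavior on two bids: a bid on one item defeats a bid on $\{A,B\}$
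exactly when it is more than half as large. Now let agent $0$ bid $10$ on
$\{A,B\}$, agent $1$ bid $5.1$ on $\{A\}$, and agent $2$ bid $4.9$ on $\{B\}$.

Agent $2$ cannot win. If she did, someone who values $B$ at $4.95$ and faces
only agent $0$ could profit by bidding $4.9$, inventing agent $1$, and
withdrawing the invented bid.

Agent $0$ cannot win either. If she did, someone who values $\{A,B\}$ at $10.1$
and faces only agent $1$ could profit by bidding $10$ and inventing agent $2$.
So the efficiency is at most $5.1$, while the optimum is $10$.
\end{example}

We show that this obstacle is general: no deterministic FNPW mechanism with
individual rationality and nonnegative payments beats $1/m$. Our main result is
that randomization changes the answer. It gains a factor of order $\log m$, and
no more.

\section{Related Research and Contributions}

The Set mechanism and the description of mechanisms by price functions are due
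to Yokoo~\cite{Y03}. Iwasaki {\em et al.}~\cite{I10} introduced IIG, which says
that an agent who wins everything still does so after the addition of an item
that only she wants. Under IIG, they bounded the worst-case efficiency ratio of
deterministic symmetric FNP mechanisms by $2/(m+1)$. The closest result to ours
is the $1/m$ bound of Guo and Conitzer~\cite{GC12}. It applies to deterministic,
symmetric FNPW mechanisms that satisfy IIG and consumer sovereignty (any bundle
can be won by bidding enough).

Later work on false names in combinatorial auctions has largely studied the VCG
mechanism under weaker solution concepts~\cite{AV14,GLT20,GT22}. Pan {\em et
al.}~\cite{P24} characterized the symmetric, non-wasteful, truthful mechanisms
for one good that resist false names. We know of no published improvement of
the $1/m$ theorem.

We prove three results, all for individually rational mechanisms with
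nonnegative payments. Table~\ref{tab} compares them with earlier work.

First, the bound $1/m$ holds for every deterministic FNPW mechanism, without
IIG, symmetry or consumer sovereignty (Theorem~\ref{th:det}). Second, every
randomized FNPW mechanism has ratio $O((\log m)/m)$ (Theorem~\ref{th:rand}).
Third, we construct a lottery over deterministic FNPW mechanisms with ratio
$\Omega((\log m)/m)$ for all monotone valuations (Theorem~\ref{th:main}). The
constant in the third result is very small, so the gain over the Set mechanism
is asymptotic. We make no claim about running time.

\begin{table}[h]
\centering\small
\caption{Worst-case efficiency ratios of FNPW mechanisms}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
Class of mechanisms & Achievable & Upper bound\\
\hline
Deterministic, symmetric, consumer sovereignty, IIG & $1/m$ (Set) & $1/m$ \cite{GC12}\\
Deterministic & $1/m$ (Set) & $1/m$ (Thm.~\ref{th:det})\\
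Randomized & $\Omega(\frac{\log m}{m})$ (Thm.~\ref{th:main}) & $O(\frac{\log m}{m})$ (Thm.~\ref{th:rand})\\[2pt]
\hline
\end{tabular}
\end{table}

Several ingredients come from earlier work. Guo and Conitzer observed that FNPW
prevents an agent's utility from rising when others join, and that item prices
which rise with the set of opponents suffice for FNPW. We use both ideas. The
proof of Theorem~\ref{th:rand} hides an agent in a random subprofile where she
looks like many others. Immorlica, Mahdian and Mirrokni~\cite{IMM08} developed
this method for cross-monotonic cost sharing, and we combine it with an
error-correcting code. Our mechanism sells blocks of items, as in Holzman {\em
et al.}~\cite{H04}, and uses reserve prices against bid splitting, as in Yokoo
{\em et al.}~\cite{YSM01}. It finds a common price scale by the randomized
rounding of Goldberg and Hartline~\cite{GH03}, and it is mixed with a
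second-price auction of all the items, as in Dobzinski, Nisan and
Schapira~\cite{DNS06}. The new parts are the tiers of blocks, the rule that
keeps the prices monotone in the presence of complements, and the analysis.

\section{Formalization}

We use the following terms.

\begin{itemize}
\item $G=\{1,\ldots,m\}$ is the set of items, with $m\ge2$.
\item A {\em valuation} is a function $v:2^G\to[0,\infty)$ with $v(\emptyset)=0$
and $v(S)\le v(S')$ whenever $S\subseteq S'$. Utility is value minus payment.
\item An agent is {\em single-minded}, and {\em bids $z$ on $S\neq\emptyset$},
if she values supersets of $S$ at $z$ and other bundles at $0$. She {\em wins}
if she receives a superset of $S$.
\item A {\em bid} consists of a name $i$, taken from an infinite set, and a
valuation $v_i$. A {\em profile} is a finite set of bids with distinct names.
We write $N-i$ for the profile $N$ without $i$'s bid.
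\end{itemize}

A mechanism maps each profile to disjoint bundles and payments, possibly at
random. It may treat different names and different items differently.
Throughout the paper, every mechanism is assumed to satisfy two conditions.

\begin{itemize}
\item {\em Pay-only:} payments are nonnegative.
\item {\em Individual rationality:} a truthful agent has nonnegative expected
utility.
\end{itemize}

The {\em efficiency} of an allocation is the sum of the agents' values for their
bundles. The {\em worst-case efficiency ratio} of a mechanism is the infimum of
its expected efficiency divided by the optimal efficiency, over all profiles
with a positive optimum. The number of agents is unrestricted.

\begin{definition}{\bf FNPW~\cite{GC12}.}
Suppose an agent faces a profile $O$. She submits finitely many bids under names
not used in $O$ and keeps some of them. She receives the union of the bundles of
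the kept bids and pays the sum of their payments. A deterministic mechanism is
FNPW if this never gives her more utility than one truthful bid under her own
name.
\end{definition}

For randomized mechanisms we use a strong and a weak version.

\begin{definition}{\bf Universal FNPW.}
A mechanism is universally FNPW if it draws a deterministic FNPW mechanism from
a distribution that does not depend on the bids, and runs it.
\end{definition}

\begin{definition}{\bf Weak FNPW.}
A mechanism is weakly FNPW if no agent can exceed her truthful expected utility
by submitting an arbitrary bid under her own name, submitting zero or more
further bids, and withdrawing all of the further bids.
\end{definition}

Universal FNPW protects even against an agent who knows the random choices in
advance, and it implies weak FNPW. Intermediate notions, such as requiring the
FNPW inequality in expectation, lie between the two. Our upper bounds use only
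the weak version, and only single-minded types and reports. Our mechanism
satisfies the strong version for all valuations.

\section{Worst-Case Efficiency Ratio of Deterministic Mechanisms}

Both upper bounds rest on a quantitative form of the reasoning in
Example~\ref{ex:intro}.

\begin{lemma}\label{lm:transfer}
Fix a weakly FNPW mechanism, a name $i$ and a nonempty bundle $S$. Let
$\pi(z,O)$ be the probability that $i$ wins when she bids $z$ on $S$ against
$O$. If $O\subseteq O'$ are profiles not containing $i$, and $0\le z<z'$, then
\[
(z'-z)\,\pi(z,O')\le z'\,\pi(z',O).
\]
\end{lemma}

In particular, an agent who surely loses will still lose if she strictly lowers
her bid and more agents join.

\begin{theorem}\label{th:det}
Every deterministic, pay-only, individually rational FNPW mechanism has
worst-case efficiency ratio at most $1/m$, even on profiles of at most $m+1$
single-minded agents.
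\end{theorem}

The Set mechanism is FNPW and has ratio at least $1/m$~\cite{GC12,I10}. It is
therefore optimal among all deterministic FNPW mechanisms. The proof does not
need to know how the mechanism compares a single item with the grand bundle. It
finds the threshold for that comparison and places all the single-item bids near
it.

\section{Worst-Case Efficiency Ratio of Randomized Mechanisms}

A randomized mechanism need not have such a threshold. We instead hide each
agent of a good allocation among $m$ agents, of whom at most two can win.
Bundles of logarithmic size leave enough room to do this.

\begin{theorem}\label{th:rand}
Let $s=\lceil8\ln m\rceil$ and $k=\lfloor m/s\rfloor-1$, and suppose $k\ge1$.
Every pay-only, individually rational, weakly FNPW mechanism has worst-case
efficiency ratio at most
\[
\frac7k=(56+o(1))\frac{\ln m}{m},
\]
even on profiles of single-minded agents.
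\end{theorem}

The logarithm in this bound cannot be removed.

\begin{theorem}\label{th:main}
For every $m\ge2$, there is a pay-only, individually rational, universally FNPW
mechanism whose worst-case efficiency ratio, over all monotone valuations, is at
least
\[
\frac{\log_2m}{125000\,m}.
\]
\end{theorem}

\begin{corollary}
Among pay-only, individually rational randomized mechanisms, the optimal
worst-case efficiency ratio is $\Theta((\log m)/m)$. This holds under universal
or weak FNPW, and for single-minded or general monotone valuations.
\end{corollary}

The next section describes the mechanism of Theorem~\ref{th:main}.

\section{Tiered Block Pricing Mechanism}

We group the items into blocks and post a price for each block to each agent.
If every agent wanted at most one block, we could use the VCG prices of an
assignment market, which rise when agents join. The difficulty is that agents
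may want several blocks. In Section~\ref{sec:fixed} we raise prices
prohibitively whenever an opponent might want several. In
Sections~\ref{sec:draw} and~\ref{sec:eff} we choose the blocks so that this is
unlikely when it matters.

\subsection{Prices for a fixed partition}\label{sec:fixed}

Fix an integer $K\ge2$, a shift $\gamma\in[0,1)$, and a partition of $G$ into
finitely many blocks $(B_j)_{j\in J}$, some of which may be empty. Each block
has a {\em tier} $\ell_j\in\{1,\ldots,K\}$. Given a price unit $F\ge0$, the {\em
reserve} of block $j$ is $\ell_jF$.

For a profile $O$ and $J'\subseteq J$, let $U_F(O,J')$ be the maximum weight of
a matching between $O$ and $J'$, where edge $(b,j)$ has weight
$v_b(B_j)-\ell_jF$. We always choose optimal matchings that use only edges of
positive weight. Define
\[
q^F_j(O)=\ell_jF+U_F(O,J)-U_F(O,J\setminus\{j\}).
\]
The following facts about assignment markets are classical~\cite{S62,L83}.

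\begin{lemma}\label{lm:assign}
Let $a$ be a bid whose name is not used in $O$.
\begin{enumerate}
\item[(a)] $q^F_j(O\cup\{a\})\ge q^F_j(O)$.
\item[(b)] Fix an optimal matching for $O$. If $j$ is unmatched, then
$q^F_j(O)=\ell_jF$. If $j$ is matched to $b$, then $\ell_jF\le q_j^F(O)\le
v_b(B_j)$.
\item[(c)] At the prices $q^F(O)$, what $a$ receives in an optimal matching for
$O\cup\{a\}$ is best for her among the sets of at most one block.
\end{enumerate}
\end{lemma}

The price of a set of blocks is always the sum of its block prices. An agent is
{\em unit-demand at} a price vector if, among all sets of blocks, some
utility-maximizing set has at most one block.

\begin{definition}{\bf Calm profile.}
A profile $O$ is {\em $F$-calm} if, for every $b\in O$, every $O'\subseteq O-b$
and every additional bid $e$ with an arbitrary valuation, $b$ is unit-demand at
$q^F(O'\cup\{e\})$.
\end{definition}

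Every subset of an $F$-calm profile is $F$-calm.

Let $V(O)=\max_{b\in O}v_b(G)$, with $V(\emptyset)=0$. If $V(O)=0$, put
$F(O)=0$. Otherwise, let $F(O)$ be the unique point of the grid
$\{K^{z+\gamma}:z\in\mathbb Z\}$ with
\[
F(O)<V(O)\le K\,F(O).
\]

\begin{definition}{\bf Tiered block pricing (TBP).}
An agent who faces $O$ is offered block $j$ at the price
\[
p_j(O)=\begin{cases}
q_j^{F(O)}(O)&\text{if $O$ is $F(O)$-calm,}\\
K\,F(O)&\text{otherwise.}
\end{cases}
\]
She receives a utility-maximizing set of blocks and pays its price.
\end{definition}

\begin{proposition}\label{pr:tbp}
Ties can be broken so that TBP has the following properties.
\begin{enumerate}
\item[(a)] No block is given to two agents.
\item[(b)] Let $F=F(N)$. If $N$ is $F$-calm and at least two agents in $N$ value
$G$ above $F$, then the efficiency on $N$ is at least $U_F(N,J)$.
\item[(c)] TBP is pay-only, individually rational and FNPW.
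\end{enumerate}
\end{proposition}

\subsection{Drawing the blocks}\label{sec:draw}

A set of two or more blocks whose highest tier is $\ell-1$ costs at least $\ell
F$, which is the reserve of one block of tier $\ell$. We give each block of tier
$\ell$ the same distribution as the union of all the lower tiers. If there are
many such blocks and few agents can afford them, then an agent is likely to find
one that serves her at least as well as any such set. The number of tiers will
be as large as order $\log m$. Hence, on average, the blocks may shrink only by
a constant factor per tier, and this dictates the choice of parameters.

Let $\lambda=3/2$ and fix an integer $w\ge1$. For $u\ge0$, put
\[
n_u=8^{u+w},\qquad r_u=n_u^4.
\]
For $t\ge1$, put $K_t=\lceil2\lambda^{t-1}\rceil$, so that $2\le K_t\le2^t$. For
each integer $\ell$ with $2\le\ell\le K_t-1$, there is a unique
$u\in\{1,\ldots,t-1\}$ such that
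\begin{equation}\label{eq:class}
2\lambda^{t-1-u}\le\ell<2\lambda^{t-u}.
\end{equation}
We call it the {\em class} $u_t(\ell)$ of tier $\ell$ and of the blocks in that
tier. Define $\delta_0=1$ and
\[
\delta_t=\frac{\delta_{t-1}}{r_{t-1}\,r_t\prod_{\ell=2}^{K_t-1}(r_{u_t(\ell)}+1)}.
\]
The dependence of $n_u$, $r_u$ and $\delta_t$ on $w$ is left implicit.

\begin{definition}{\bf Branch $(t,w)$.}
Let $K=K_t$ and draw $\gamma$ uniformly from $[0,1)$. Tier $1$ has $r_t$ blocks,
tier $\ell$ has $r_{u_t(\ell)}$ blocks for $2\le\ell\le K-1$, and tier $K$ has
one block. Put
\[
d_1=\delta_t,\qquad d_2=r_td_1,\qquad
d_{\ell+1}=(r_{u_t(\ell)}+1)\,d_\ell\quad(2\le\ell\le K-1),
\]
so that $d_K=\delta_{t-1}/r_{t-1}<1$. Each item chooses one block, independently
of $\gamma$ and of the other items. It chooses any given block of tier $\ell<K$
with probability $d_\ell$, and the block of tier $K$ with the remaining
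probability $1-d_K$. Then TBP is run.
\end{definition}

A {\em $d$-sample} is a random set that contains each item independently with
probability $d$. For $2\le\ell\le K$, let $T_\ell$ be the union of the blocks of
tiers below $\ell$. By construction, $T_\ell$ is a $d_\ell$-sample.

\begin{definition}{\bf Randomized TBP.}
With probability $1/2$, run the Set mechanism. For each pair of integers
$t,w\ge1$, run branch $(t,w)$ with probability $2^{-t-w-1}$.
\end{definition}

By Proposition~\ref{pr:tbp}, randomized TBP is universally FNPW. The next lemma
gives the required bound on how fast the blocks shrink.

\begin{lemma}\label{lm:density}
For all $t,w\ge1$, we have $\log_2(1/\delta_t)\le1100\,w\lambda^t$.
\end{lemma}

\subsection{Efficiency}\label{sec:eff}

Fix a profile $N$ with $V=V(N)>0$, and let $\ALG$ be the expected efficiency of
randomized TBP on $N$. For $u\ge0$, put $x_u=\lambda^{-u}V$. Let $c_u(R)$ be the
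number of agents $b\in N$ with $v_b(R)\ge x_u$.

\begin{definition}{\bf Thin index.}
For a given $w$, an index $u\ge1$ is {\em thin} if
$\E[\min\{c_u(R),r_u\}]\le n_u$, where $R$ is a $\delta_u$-sample.
\end{definition}

If $u$ is thin, then the agents who value a sparse sample at $x_u$ or more are
likely to come from a short list that can be fixed in advance.

\begin{lemma}\label{lm:list}
If $u$ is thin, there is a set $Z_u\subseteq N$ with $|Z_u|\le2n_u$ such that,
for every $d$-sample $T$ with $d\le\delta_u/r_u$,
\[
\Pr[\,v_b(T)\ge x_u\text{ for some }b\in N\setminus Z_u\,]\le2n_u/r_u.
\]
\end{lemma}

The higher tiers have enough blocks to accommodate everyone on these lists.

\begin{lemma}\label{lm:calm}
Suppose that $1,\ldots,t-1$ are thin for $w$, and fix $F>\frac34x_t$. With
probability at least $47/56$ over the blocks of branch $(t,w)$, the profile $N$
is $F$-calm.
\end{lemma}

At the first index that is not thin, the profile is thus likely to be calm,
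while many agents want blocks of tier $1$. This yields high efficiency.

\begin{lemma}\label{lm:thick}
If some index is not thin for $w$, then $\ALG\ge4^wV/240$.
\end{lemma}

To prove Theorem~\ref{th:main}, we choose $w$ just large enough to force every
index to be thin. Thinness then shows that an optimal allocation contains few
bundles of high value per item.

\section{Conclusion}

For individually rational auctions with nonnegative payments, the best
worst-case efficiency ratio compatible with FNPW is exactly $1/m$ without
randomization and $\Theta((\log m)/m)$ with it. Up to a constant factor, it does
not matter whether incentives must hold in expectation or for every outcome of
the lottery. The leading constant remains open, as does the optimal randomized
ratio for small $m$.

\begin{thebibliography}{99}\small

\bibitem{AV14} C.~Alkalay-Houlihan and A.~Vetta. False-name bidding and economic
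efficiency in combinatorial auctions. In {\em AAAI}, 2014.

\bibitem{DNS06} S.~Dobzinski, N.~Nisan, and M.~Schapira. Truthful randomized
mechanisms for combinatorial auctions. In {\em STOC}, 2006.

\bibitem{DR98} D.~Dubhashi and D.~Ranjan. Balls and bins: A study in negative
dependence. {\em Random Structures and Algorithms}, 13(2):99--124, 1998.

\bibitem{GLT20} Y.~Gafni, R.~Lavi, and M.~Tennenholtz. VCG under Sybil
(false-name) attacks: A Bayesian analysis. In {\em AAAI}, pages 1966--1973, 2020.

\bibitem{GT22} Y.~Gafni and M.~Tennenholtz. Optimal mechanism design for agents
with DSL strategies: The case of Sybil attacks in combinatorial auctions.
arXiv:2210.15181.

\bibitem{GH03} A.~Goldberg and J.~Hartline. Competitiveness via consensus. In
{\em SODA}, 2003.

\bibitem{GC12} M.~Guo and V.~Conitzer. False-name-proofness with bid withdrawal.
arXiv:1208.6501, 2012.

\bibitem{H60} T.~E. Harris. A lower bound for the critical probability in a
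certain percolation process. {\em Proceedings of the Cambridge Philosophical
Society}, 56:13--20, 1960.

\bibitem{H04} R.~Holzman, N.~Kfir-Dahav, D.~Monderer, and M.~Tennenholtz.
Bundling equilibrium in combinatorial auctions. {\em Games and Economic
Behavior}, 47(1):104--123, 2004.

\bibitem{IMM08} N.~Immorlica, M.~Mahdian, and V.~Mirrokni. Limitations of
cross-monotonic cost-sharing schemes. {\em ACM Transactions on Algorithms},
4(2), 2008.

\bibitem{I10} A.~Iwasaki, V.~Conitzer, Y.~Omori, Y.~Sakurai, T.~Todo, M.~Guo,
and M.~Yokoo. Worst-case efficiency ratio in false-name-proof combinatorial
auction mechanisms. In {\em AAMAS}, pages 633--640, 2010.

\bibitem{L83} H.~B. Leonard. Elicitation of honest preferences for the
assignment of individuals to positions. {\em Journal of Political Economy},
91(3):461--479, 1983.

\bibitem{P24} M.~Pan, B.~Mazorra, C.~Schlegel, and A.~Mamageishvili. On
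Sybil-proof mechanisms. arXiv:2407.14485.

\bibitem{S62} L.~S. Shapley. Complements and substitutes in the optimal
assignment problem. {\em Naval Research Logistics Quarterly}, 9:45--48, 1962.

\bibitem{Y03} M.~Yokoo. The characterization of strategy/false-name proof
combinatorial auction protocols: Price-oriented, rationing-free protocol. In
{\em IJCAI}, 2003.

\bibitem{YSM01} M.~Yokoo, Y.~Sakurai, and S.~Matsubara. Robust combinatorial
auction protocol against false-name bids. {\em Artificial Intelligence},
130(2):167--181, 2001.

\bibitem{YSM04} M.~Yokoo, Y.~Sakurai, and S.~Matsubara. The effect of false-name
bids in combinatorial auctions: New fraud in Internet auctions. {\em Games and
Economic Behavior}, 46(1):174--188, 2004.

\end{thebibliography}

\appendix

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lm:transfer}]
Let $i$ have true value $z'$ for $S$ and face $O$. Payments are nonnegative, so
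her truthful expected utility is at most $z'\pi(z',O)$. She can instead bid $z$,
submit the bids of $O'\setminus O$, and withdraw the latter. She then wins with
probability $\pi(z,O')$. By individual rationality for the type that bids $z$,
her expected payment is at most $z\pi(z,O')$. Her expected utility is therefore
at least $(z'-z)\pi(z,O')$, and weak FNPW gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:det}]
Let $\rho$ be the ratio of the mechanism on the stated profiles. We may assume
$\rho>0$. Fix names $0,1,\ldots,m$. For $y,z>0$ and $j\in G$, let $P_j(y,z)$ be
the two-agent profile in which agent $0$ bids $y$ on $G$ and agent $j$ bids $z$
on $\{j\}$. At most one of them wins. Define
\[
\tau(y)=\inf\{z>0:\text{for some $j$, agent $j$ wins in }P_j(y,z)\}.
\]
If $j$ wins in $P_j(y,z)$, then $z\ge\rho y$. If she loses, then $y\ge\rho z$.
Hence $\rho\le\tau(y)\le2/\rho$ for all $y\in[1,2]$.

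Fix $\epsilon\in(0,1)$. There exist $y<y'$ in $[1,2]$ with
$\tau(y')\le(1+\epsilon)\tau(y)$. Otherwise $\tau$ would grow by a factor of
$1+\epsilon$ at every step of an arbitrarily long increasing sequence in
$[1,2]$, contradicting the bounds above. Choose $j^*$ and $z^*$ such that $j^*$
wins in $P_{j^*}(y',z^*)$ and
\[
z^*\le(1+\epsilon)\tau(y')\le(1+\epsilon)^2\tau(y).
\]

Consider the profile in which agent $0$ bids $y$ on $G$, agent $j^*$ bids $z^*$
on $\{j^*\}$, and every other agent $j$ bids $(1-\epsilon)\tau(y)$ on $\{j\}$.
Agent $0$ loses against $j^*$ alone with the higher bid $y'$, so she loses here
by Lemma~\ref{lm:transfer}. Each $j\in G\setminus\{j^*\}$ loses in
$P_j(y,(1-\epsilon/2)\tau(y))$, so she too loses here by
Lemma~\ref{lm:transfer}. The efficiency is thus at most $z^*$. Giving item $j$ to
agent $j$ for every $j$ is feasible, so
\[
\rho\le\frac{z^*}{z^*+(m-1)(1-\epsilon)\tau(y)}
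\le\frac{(1+\epsilon)^2}{(1+\epsilon)^2+(m-1)(1-\epsilon)}.
\]
Letting $\epsilon\to0$ gives $\rho\le1/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rand}]
By Hoeffding's inequality, a Hamming ball of radius $s/4$ contains at most a
fraction $e^{-s/8}\le1/m$ of $\{0,1\}^s$. The greedy (Gilbert--Varshamov)
construction therefore gives $m$ words with pairwise distances greater than
$s/4$. Let $D=\{1,\ldots,s\}\times\{0,1\}$, and represent a word $\sigma$ by the
set $\{(h,\sigma_h):1\le h\le s\}$. We obtain sets $D_1,\ldots,D_m\subseteq D$
of size $s$ with $|D_a\setminus D_{a'}|>s/4$ whenever $a\ne a'$.

We build a random profile. Choose a uniformly random tuple $(C,S_1,\ldots,S_k)$
of disjoint $s$-element subsets of $G$. Then, independently for each
$g\in\{1,\ldots,k\}$, choose a uniform index $a_g\in\{1,\ldots,m\}$ and a
uniform bijection $\phi_g:D\to S_g\cup C$ among those that map $D_{a_g}$ onto
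$S_g$. The agents have fixed names $(g,a)$, for $1\le g\le k$ and $1\le a\le m$.
Agent $(g,a)$ bids on $\phi_g(D_a)$. Her bid is $1$ if $a=a_g$, and $2$
otherwise. The agents $(g,a_g)$ want disjoint bundles, so the optimum is always
at least $k$.

Every agent who bids $2$ needs more than $s/4$ of the $s$ items of $C$. At most
three of these agents win, so they contribute at most $6$.

Now fix $g$. Let $Q_g$ be the profile that consists only of the $m$ agents
$(g,a)$, with the same bundles and with all bids equal to $2$. This profile is
determined by $\phi_g$. Conditional on any value of $a_g$, the map $\phi_g$ is a
uniformly random injection from $D$ to $G$. Hence $a_g$ is independent of $Q_g$.
The bundles in $Q_g$ are $s$-element subsets of a set of size $2s$, so at most
two agents win in $Q_g$. It follows that $(g,a_g)$ wins in $Q_g$ with
probability at most $2/m$, over the construction and the mechanism's random
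choices.

For each realization of the construction, apply Lemma~\ref{lm:transfer} to agent
$(g,a_g)$ with $z=1$ and $z'=2$. Take $O$ to be the rest of $Q_g$, and $O'$ to
be the rest of the full profile. Averaging shows that $(g,a_g)$ wins in the full
profile with probability at most $4/m$. The expected efficiency is therefore at
most $6+4k/m$, which is at most $7$ because $k/m\le1/s\le1/4$. So some realized
profile has expected efficiency at most $7$ and optimum at least $k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:assign}]
Write $U=U_F$, $O^+=O\cup\{a\}$ and $J^-=J\setminus\{j\}$.

(a) We must show that $U(O^+,J)+U(O,J^-)\ge U(O,J)+U(O^+,J^-)$. Let $\mu$ and
$\mu'$ be optimal for $(O,J)$ and $(O^+,J^-)$, respectively. If $\mu'$ leaves
$a$ unmatched, the inequality is immediate. Otherwise, the component of $a$ in
the symmetric difference of $\mu$ and $\mu'$ is a path that starts at $a$. This
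path enters each of its blocks by an edge of $\mu'$, so it avoids $j$.
Exchanging the edges of the two matchings along it turns $\mu$ into a matching
for $(O^+,J)$ and $\mu'$ into a matching for $(O,J^-)$. Their total weight is
unchanged.

(b) Deleting $j$ cannot increase the optimum. It decreases the optimum by at
most the weight of the edge at $j$ in the fixed matching, and not at all if
there is no such edge.

(c) Considering the possible partners of $a$ gives
\[
U(O^+,J)-U(O,J)=\max\Big\{0,\ \max_{j\in J}\big(v_a(B_j)-q^F_j(O)\big)\Big\}.
\]
If an optimal matching for $O^+$ leaves $a$ unmatched, the left side is $0$. If
it matches $a$ to $j$, its other edges are optimal for $(O,J\setminus\{j\})$, so
the left side is $v_a(B_j)-q_j^F(O)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:tbp}]
Lemma~\ref{lm:assign}(b) and $V(O)\le KF(O)$ give
\begin{equation}\label{eq:range}
F(O)\le q_j^{F(O)}(O)\le p_j(O)\le KF(O).
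\end{equation}

(a) Let $N$ be the submitted profile. If $V(N)=0$, allocate nothing. Otherwise
let $F=F(N)$. There are three cases.

{\em Case 1: exactly one agent $a$ values $G$ above $F$.} Every other agent $c$
has $F(N-c)=F$, so each block costs her at least $F\ge v_c(G)$. Give her the
empty set, which is optimal for her. Give $a$ any set that is optimal for $a$.

In the remaining cases at least two agents value $G$ above $F$. Then $F(N-i)=F$
for every $i\in N$.

{\em Case 2: some agent $a$ is not unit-demand at $q^F(N-a)$.} Let $c\ne a$. The
profile $N-c$ is not $F$-calm, as witnessed by $b=a$, $O'=N-a-c$ and $e=c$. So
each block costs $c$ exactly $KF\ge v_c(G)$. Again, give every $c\ne a$ the
empty set and give $a$ any optimal set.

{\em Case 3: every agent $i$ is unit-demand at $q^F(N-i)$.} Fix an optimal
matching $\mu$ for $N$. If $N-i$ is $F$-calm, give $i$ what $\mu$ assigns to
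her. This is optimal for her by Lemma~\ref{lm:assign}(c) and the assumption of
this case. If $N-i$ is not $F$-calm, give her the empty set, which is optimal as
in Case 2.

In every case the allocated sets are disjoint.

(b) Case 1 is excluded by assumption. For any $a\in N$, pick $c\ne a$. Calmness
of $N$, applied with $b=a$, $O'=N-a-c$ and $e=c$, shows that $a$ is unit-demand
at $q^F(N-a)$. So we are in Case 3. Every $N-i$ is $F$-calm, so the allocation
is $\mu$. Its efficiency is at least its weight $U_F(N,J)$.

(c) Prices are nonnegative and the empty set is free, so TBP is pay-only and
individually rational. We claim that $p_j(O)\le p_j(O')$ whenever $O\subseteq
O'$. We have $F(O)\le F(O')$. If this inequality is strict, then $KF(O)\le
F(O')$ and the claim follows from~\eqref{eq:range}. Suppose $F(O)=F(O')=F$. If
$O'$ is not $F$-calm, the claim again follows from~\eqref{eq:range}. If $O'$ is
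$F$-calm, then so is $O$, and Lemma~\ref{lm:assign}(a) applies.

Now suppose that an agent faces $O$ and submits any bids. Each of them faces a
superset of $O$, so she pays at least $p_j(O)$ for every block $j$ that she
keeps. One truthful bid gives her a best set of blocks at the prices $p(O)$.
Hence she does not gain.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:density}]
For $u\ge1$ we have $\log_2r_u=12(u+w)\le24uw$, and so $\log_2(r_u+1)\le25uw$.
By~\eqref{eq:class}, branch $(t,w)$ has at most $2\lambda^{t-u}$ tiers of class
$u$. Using $r_{t-1}\le r_t$, $t\le\lambda^t$ and $\sum_{u\ge1}u\lambda^{-u}=6$,
we get
\[
\log_2\frac{\delta_{t-1}}{\delta_t}
\le48tw+\sum_{u=1}^{t-1}2\lambda^{t-u}\cdot25uw\le348\,w\lambda^t.
\]
Since $\lambda+\cdots+\lambda^t\le3\lambda^t$, summing gives
$\log_2(1/\delta_t)\le1044\,w\lambda^t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:list}]
We drop the subscript $u$. Let $R$ be a $\delta$-sample, and put
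\[
Z=\{b\in N:\Pr[v_b(R)\ge x]>1/2\}.
\]
If $|Z|>2n$, count only $2n+1\le r$ members of $Z$. This gives
$\E[\min\{c(R),r\}]>n$, contradicting thinness. So $|Z|\le2n$.

Split $R$ into $R_1,\ldots,R_r$ by sending each of its items independently to a
uniformly random part. Each $R_i$ is a $(\delta/r)$-sample. Fix an order on the
agents. Let $f_i$ be the first agent outside $Z$ who values $R_i$ at $x$ or
more, if there is one. Let $\psi$ be the probability that $f_i$ exists. Call $i$
{\em private} if $f_i$ exists and $v_{f_i}(R\setminus R_i)<x$.

Conditional on $R_i$, the set $R\setminus R_i$ contains each item outside $R_i$
independently with probability $(\delta-\delta/r)/(1-\delta/r)\le\delta$. It can
therefore be coupled to lie inside a fresh $\delta$-sample. The agent $f_i$ is
determined by $R_i$ and is not in $Z$. So $i$ is private with probability at
least $\psi/2$.

Different private indices have different agents. Indeed, $f_i=f_{i'}$ with
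$i\ne i'$ would give $v_{f_i}(R\setminus R_i)\ge v_{f_i}(R_{i'})\ge x$. Thus the
number of private indices is at most $\min\{c(R),r\}$. Taking expectations gives
$r\psi/2\le n$. This is the claim for $d=\delta/r$. The claim for smaller $d$
follows because valuations are monotone.
\end{proof}

The next two proofs use a standard consequence of negative dependence for balls
and bins~\cite{DR98}.

\begin{lemma}\label{lm:bins}
Suppose finitely many objects each choose one of finitely many bins,
independently. For each bin $j$, let $X_j\in\{0,1\}$ be a nondecreasing function
of the set of objects in that bin. If $X=\sum_jX_j$ has mean $M>0$, then
$\Pr[X<M/2]\le4/M$.
\end{lemma}

\begin{proof}
Let $i\ne j$, and let $I$ be the content of bin $i$. Given $I$, each object
outside $I$ lies in bin $j$ independently, with a probability that does not
depend on $I$. So $\E[X_j\mid I]$ is a nonincreasing function of $I$. Harris's
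inequality~\cite{H60} states that a nondecreasing and a nonincreasing function
of independent bits have nonpositive covariance. Hence
$\mathrm{Cov}(X_i,X_j)\le0$ and $\mathrm{Var}(X)\le M$. Chebyshev's inequality
gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:calm}]
From $F>\frac34x_t$, the definition of $K=K_t$ and~\eqref{eq:class}, we get
\begin{equation}\label{eq:reserves}
KF>V,\qquad\text{and}\qquad\ell F>x_u\ \text{ for every tier $\ell$ of class $u$.}
\end{equation}
For each class $u\in\{1,\ldots,t-1\}$ that contains a tier, take $Z_u$ from
Lemma~\ref{lm:list}. For $b\in N$, put
\[
Y_{b,u}=\max_{\ell\text{ of class }u}\big(v_b(T_\ell)-\ell F\big).
\]
Consider the following two events.
\begin{itemize}
\item[$(\mathrm A_u)$] Every $b\in N$ with $v_b(T_K)\ge x_u$ belongs to $Z_u$.
\item[$(\mathrm B_u)$] For every $b\in Z_u$, at least $2n_u+2$ blocks $j$ of
class $u$ satisfy $v_b(B_j)-\ell_jF\ge Y_{b,u}$.
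\end{itemize}

{\em The events are likely.} The set $T_K$ is a $d_K$-sample, and
$d_K=\delta_{t-1}/r_{t-1}\le\delta_u/r_u$. By Lemma~\ref{lm:list},
$(\mathrm A_u)$ fails with probability at most $2/n_u^3$.

For $(\mathrm B_u)$, fix $b\in Z_u$ and define
\[
g(y)=\sum_{\ell\text{ of class }u}\Pr[v_b(T_\ell)-\ell F\ge y].
\]
The variables involved take finitely many values, and $g(y)\ge1$ for very small
$y$. So there is a largest $y^*$ with $g(y^*)\ge2/n_u^2$. By its maximality and
the union bound, $\Pr[Y_{b,u}>y^*]\le2/n_u^2$.

Let $X$ count the blocks $j$ of class $u$ with $v_b(B_j)-\ell_jF\ge y^*$. Each
tier $\ell$ of class $u$ has $r_u$ blocks, and each of them has the same
distribution as $T_\ell$. Therefore $\E X=r_ug(y^*)\ge2n_u^2$.
Lemma~\ref{lm:bins}, with items as objects and blocks as bins, gives
$\Pr[X<n_u^2]\le2/n_u^2$. Since $n_u^2\ge2n_u+2$, the requirement for $b$ fails
with probability at most $4/n_u^2$. As $|Z_u|\le2n_u$, the event
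$(\mathrm B_u)$ fails with probability at most $8/n_u$.

The probability that any of the events fails is thus at most
\[
\sum_{u\ge1}\frac9{n_u}\le9\sum_{u\ge1}8^{-u-1}=\frac9{56}.
\]

{\em The events imply calmness.} Assume that they all hold. Take $b\in N$,
$O'\subseteq N-b$ and an additional bid $e$. Let $q=q^F(O'\cup\{e\})$, and fix
an optimal matching for $O'\cup\{e\}$.

Suppose that a block $j$ of class $u$ is matched to $a\in O'$. Its edge has
positive weight, so $v_a(T_K)\ge v_a(B_j)>\ell_jF>x_u$. By $(\mathrm A_u)$, we
have $a\in Z_u$. Allowing for $e$, at most $2n_u+1$ blocks of class $u$ are
matched. By Lemma~\ref{lm:assign}(b), all the other blocks of class $u$ are
priced at their reserves under $q$.

Consider any set of at least two blocks, and let $h$ be its highest tier. Its
price is at least $(h+1)F$. If $h\ge K-1$, then by~\eqref{eq:reserves} it gives
$b$ negative utility. Otherwise, put $\ell=h+1$ and let $u$ be the class of
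$\ell$. The set lies inside $T_\ell$, so its utility for $b$ is at most
\[
v_b(T_\ell)-\ell F\le Y_{b,u}.
\]
If its utility is nonpositive, the empty set is at least as good. If its utility
is positive, then $v_b(T_K)>\ell F>x_u$, so $b\in Z_u$. By $(\mathrm B_u)$, some
unmatched block of class $u$ then gives $b$ utility at least $Y_{b,u}$. In every
case, a set of at most one block is at least as good. So $b$ is unit-demand at
$q$, and $N$ is $F$-calm.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:thick}]
Let $t$ be the least index that is not thin, and consider branch $(t,w)$. The
grid has a point $F$ in the interval $(\frac34x_t,\frac9{10}x_t]$ with
probability
\[
\frac{\log_2(6/5)}{\log_2K_t}\ge\frac1{4t}.
\]
Fix a shift $\gamma$ for which this happens. Then $F<V<K_tF$, so $F=F(N)$. The
blocks are independent of $\gamma$. By Lemma~\ref{lm:calm}, $N$ is $F$-calm with
probability at least $47/56$.

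For the analysis only, send each agent independently to a uniformly random block
of tier $1$. Let $X$ count the blocks $j$ of tier $1$ that receive an agent $b$
with $v_b(B_j)\ge x_t$. Each such block is a $\delta_t$-sample. For $c\ge0$ we
have
\[
1-(1-1/r_t)^c\ge1-e^{-c/r_t}\ge\frac{\min\{c,r_t\}}{2r_t}.
\]
Since $t$ is not thin, it follows that $\E X\ge n_t/2$. Lemma~\ref{lm:bins},
with both items and agents as objects, gives $\Pr[X<n_t/4]\le8/n_t\le1/8$.

With probability at least $47/56-1/8>1/2$, then, $N$ is $F$-calm and
$X\ge n_t/4$. In that event there is a matching with at least $n_t/4\ge16$
edges, each of weight at least $x_t-F\ge x_t/10$. In particular, at least two
agents value $G$ above $F$. By Proposition~\ref{pr:tbp}(b), the efficiency is at
least $n_tx_t/40$. Multiplying by the probabilities of the branch, the shift and
this event, we obtain
\[
\ALG\ge2^{-t-w-1}\cdot\frac1{4t}\cdot\frac12\cdot\frac{8^{t+w}\lambda^{-t}V}{40}
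=\frac{(8/3)^t}{640\,t}\,4^wV\ge\frac{4^wV}{240}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We use randomized TBP. The Set mechanism and, by Proposition~\ref{pr:tbp}, every
realization of every branch are pay-only, individually rational and FNPW. It
remains to bound the efficiency.

Fix a profile $N$ with $V=V(N)>0$. The Set mechanism has efficiency $V$, so
$V/2\le\ALG\le mV$. Let $w$ be the least positive integer with $\ALG<4^wV/240$.
Since $4^3/240<1/2$, we have $w\ge4$. Minimality gives
\begin{equation}\label{eq:w}
4^wV\le960\,\ALG.
\end{equation}
By Lemma~\ref{lm:thick}, every index is thin for this $w$.

Let $L=\log_2m$, and let $(S_b)_{b\in N}$ be an optimal allocation, with
efficiency $\OPT$. Call agent $b$ {\em heavy} if
\[
v_b(S_b)>128\cdot4^wV\,|S_b|/L.
\]
The bundles are disjoint, so the agents who are not heavy contribute at most
$128\cdot4^wVm/L$ to $\OPT$.

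For $u\ge1$, let $H_u$ be the set of heavy agents with $x_u<v_b(S_b)\le
x_{u-1}$. These sets partition the heavy agents. We claim that
$|H_u|\le4\sqrt m$. Assume $H_u\ne\emptyset$. Each $b\in H_u$ satisfies
\[
1\le|S_b|<\frac{L\,\lambda^{1-u}}{128\cdot4^w}.
\]
By Lemma~\ref{lm:density} and $w/4^w\le1/64$,
\[
|S_b|\log_2(1/\delta_u)\le\frac{1650\,w}{128\cdot4^w}\,L\le\frac L4.
\]
This has two consequences. First, a $\delta_u$-sample $R$ contains $S_b$ with
probability $\delta_u^{|S_b|}\ge m^{-1/4}$. Second, $n_u\le
r_u\le1/\delta_u\le m^{1/4}$.

Let $X$ count the agents $b\in H_u$ with $S_b\subseteq R$. Then $X\le c_u(R)$.
Because the bundles are disjoint, $X$ is a sum of independent indicators. If
$\E X\ge4n_u$, Chebyshev's inequality gives
$\Pr[X\ge2n_u]\ge1-1/n_u>1/2$. As $2n_u\le r_u$, this contradicts the thinness
of $u$. Hence
\[
|H_u|\,m^{-1/4}\le\E X<4n_u\le4m^{1/4},
\]
which proves the claim.

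The heavy agents therefore contribute at most
$4\sqrt m\sum_{u\ge1}x_{u-1}=12\sqrt m\,V$. Since $L\le2\sqrt m$ and $w\ge4$,
this is at most $24Vm/L\le4^wVm/L$. Adding the two contributions and
using~\eqref{eq:w},
\[
\OPT\le129\cdot4^wV\,\frac mL\le125000\,\frac{m}{\log_2m}\,\ALG.\qedhere
\]
\end{proof}

\end{document}
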